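# The Laws of Causal Delegation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloviev and Halpern have proposed reading authorisation and delegation as chains of nested causal statements, such as "$B$ is a cause of $D$ being a cause of $A$ being a cause of $C$". We determine which logic of authorisation this reading yields. We first observe that the Halpern-Pearl definition, applied verbatim, collapses every chain to its innermost link, and remove the collapse by discarding contingencies that are idle in the unnested case. We then show that four laws completely axiomatise the Boolean combinations of chains, and that validity is coNP-complete. A satisfiable combination of chains in $n$ variables has a model with ranges of size $n!\,2^{O(n)}$, which is optimal up to the exponential factor. The whole nested language has no such axiomatisation: with four variables and a single level of nesting, satisfiability is undecidable.

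## 1 Introduction

Much of security is concerned with who gets to decide what. Alice may change the settings of a computer, but only as long as Dylan does not object. Dylan's objection counts, but only as long as Bob, who owns the computer, wants it to. *Authorisation logics* (Abadi 2003) provide rules for reasoning about such arrangements. Soloviev and Halpern (2021) suggested interpreting them causally, by nesting the Halpern-Pearl (HP) notion of actual cause (Halpern 2015). In their notation, $A\rightsquigarrow C$ says that Alice's preference is a cause of the state of the computer. Dylan's authorisation becomes $D\rightsquigarrow(A\rightsquigarrow C)$, and Bob's delegation becomes the *chain*
$$B\rightsquigarrow(D\rightsquigarrow(A\rightsquigarrow C)).$$

An interpretation brings laws of its own. A chain mentions variables but no values, so it makes sense however many actions are open to each participant. We can therefore ask which combinations of chains hold in every system, and which hold in none.

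Some laws are expected: a relationship that has a cause must hold, and causation does not run in circles. Others are less so. If Bob and Dylan each have a veto over Alice, then each is automatically a cause of the other's veto. If, moreover, Eve is a cause of Bob being a cause of Dylan's veto, then she must be a cause of one of the two vetoes. One might expect a new law with every further participant, since interventions on different variables commute and a single equation for $C$ has to account for all the chains that end in $C$. Our main result (Theorem 3.2) is that there are none: these four laws are complete. We also determine how large the ranges must be for this to be true (Theorem 5.1), and show that the full nested language cannot be axiomatised at all (Theorem 6.1).

There is one preliminary obstacle. The HP definition lets us hold any variables fixed while varying the cause, and holding $C$ fixed destroys every causal relationship that ends in $C$. This makes chains trivial. We deal with it in Section 2.

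The closest earlier axiomatisations are those of Galles and Pearl (1998) and Halpern (2000), which concern interventions that name their values, over a given signature. Our acyclicity law is the analogue of the recursiveness axiom in that work. Halpern and Pass (2025) define causality for effects that contain counterfactuals. They treat the class of permitted contingencies as a parameter, and note that too rich a class makes their definition trivial. Abstractly, $X\rightsquigarrow\varphi$ says that $\varphi$ is true but could be false, which is the *accident* operator studied by Marcos (2005) and Fan (2015). Completeness for arbitrary Kripke frames does not settle our question, however. Causal models behave more like products of frames, whose logics are undecidable in three dimensions (Maddux 1980; Hirsch, Hodkinson, and Kurucz 2002). Theorem 6.1 adapts that phenomenon, and Theorem 3.2 shows that chains escape it. To our knowledge, no fragment of the nested causal language has been axiomatised before.

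## 2 Review of nested causality

No formula that we consider changes the context, so we substitute the values of the exogenous variables into the equations.

**Definition 2.1.** A *model* $M$ on a set $\mathcal V$ of $n$ variables gives each $V\in\mathcal V$ a finite nonempty range $\mathcal R(V)$ and an equation $F_V$, which determines $V$ from the other variables. The graph with an edge from $W$ to $V$ whenever $F_V$ depends on $W$ must be acyclic; *ancestors* and *descendants* refer to this graph. The unique solution of the equations gives the *actual values*. The model $M_{\vec X\gets\vec x}$ is obtained by replacing the equations for $\vec X$ with the constants $\vec x$. □

We use the non-circular language of Soloviev and Halpern, with variables as causes.

**Definition 2.2.** The *formulae about* $C$ are built from atoms $C=c$ using Boolean connectives and the construct $\vec X\rightsquigarrow\varphi$, where $\vec X$ is a nonempty set of variables not occurring in $\varphi$. We also admit $A\rightsquigarrow C$, meaning that $A\rightsquigarrow(C=c)$ for some $c$. The *depth* of a formula is the nesting depth of $\rightsquigarrow$.

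An *$\vec X$-alternative* of $M$ is a model $M_{\vec X\gets\vec x',\vec W\gets\vec w}$, where $\vec x'$ is arbitrary, $\vec W$ is a permitted set disjoint from $\vec X$, and $\vec w$ lists the actual values of $\vec W$ in $M$. We have $M\vDash\vec X\rightsquigarrow\varphi$ if

- **AC1.** $M\vDash\varphi$;
- **AC2.** $\varphi$ fails in some $\vec X$-alternative of $M$;
- **AC3.** no nonempty strict subset of $\vec X$ satisfies AC2. □

**Definition 2.3.** A *chain* is a formula
$$X_k\rightsquigarrow(\cdots\rightsquigarrow(X_1\rightsquigarrow C)\cdots)$$
in distinct variables, with $k\ge1$. We abbreviate it to the word $X_k\cdots X_1C$. Its *causes* are the $X_i$, its *outcome* is $C$, its *base* is $X_1C$, and its *tails* are the chains $X_j\cdots X_1C$ with $1\le j\le k$. A *policy* is a Boolean combination of chains, whose outcomes may differ. □

It remains to say which sets $\vec W$ are permitted. Soloviev and Halpern's definition permits all of them; we call this the *unrestricted* reading.

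**Proposition 2.4.** *Under the unrestricted reading, every chain is equivalent to its base.*

*Proof.* If $C$ is held fixed, then $A\rightsquigarrow C$ is false, and by AC1 so is every chain $\varphi$ with this base. Thus $\vec W=\{C\}$ always witnesses AC2 for $X\varphi$. As AC3 is vacuous, $X\varphi$ is equivalent to $\varphi$. ∎

Admitting the empty set in AC3 would not help, as the same witness would then make every chain of depth at least 2 false. In particular, the formula used to prove Theorem 3.3 of Soloviev and Halpern (2021) does not separate their two lamp models under the unrestricted reading. Their theorem survives, since
$$\mathrm{Switch1}\rightsquigarrow\big(\mathrm{Lamp}=\mathrm{on}\ \vee\ (\mathrm{Switch2}\rightsquigarrow\mathrm{Lamp})\big)$$
does separate them. To keep their account of delegation, though, we must permit fewer sets.

**Definition 2.5.** When evaluating a formula about $C$, the *restricted* reading permits $\vec W$ if it consists of descendants of $\vec X$ and does not contain $C$. The *but-for* reading permits only $\vec W=\varnothing$. □

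The restricted and unrestricted readings agree at depth 1. There, a witness for AC2 cannot hold $C$ fixed, and a non-descendant of $\vec X$ keeps its actual value whether or not it is held fixed. The but-for reading is the one used in Soloviev and Halpern's calculations. Our theorems about chains hold under both the restricted and the but-for reading, and until Section 6 we assume either one.

We fix the variables, but not their ranges. A formula is *valid* if it holds in every model on $\mathcal V$ whose ranges contain the values it names, and *satisfiable* if it holds in some such model.

## 3 Four laws

**Definition 3.1.** The *laws of delegation* are the following policies, where $\varphi$, the $\varphi_i$, and all other displayed words are chains.

- **L1.** $X\varphi\Rightarrow\varphi$.
- **L2.** $X\varphi\wedge Y\varphi\Rightarrow XY\varphi$.
- **L3.** $X\varphi\wedge ZXY\varphi\Rightarrow ZX\varphi\vee ZY\varphi$.
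- **L4.** $\neg(\varphi_1\wedge\dots\wedge\varphi_m)$, if the outcome of each $\varphi_i$ is a cause in $\varphi_{i+1}$, with indices taken modulo $m$. □

**Theorem 3.2.** *A policy is valid if and only if it is a propositional consequence of L1–L4. Deciding validity, with $\mathcal V$ part of the input, is coNP-complete.*

We begin with soundness.

**Lemma 3.3.** *Every cause in a true chain is an ancestor of its outcome, and L1–L4 are valid.*

*Proof.* L1 is AC1. For L2, an $X$-alternative that falsifies $\varphi$ also falsifies $Y\varphi$, by L1. For L3, the hypotheses and L1 give both $X\varphi$ and $Y\varphi$. Some $Z$-alternative falsifies $XY\varphi$, so by L2 it falsifies $X\varphi$ or $Y\varphi$.

Now let $S$ consist of $C$ and its ancestors in $M$. We claim that any model with the same ranges as $M$ and the same equations on $S$ satisfies the same chains with outcome $C$. The two models give $S$ the same actual values. Each variable also has the same descendants within $S$ in both, since a path that ends in $S$ lies in $S$. So every $X$-alternative of either model has the same equations on $S$ as some $X$-alternative of the other. Since interventions create no new ancestors, the claim follows by induction on the chain.

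If $X\notin S$, every $X$-alternative of $M$ has the same equations on $S$ as $M$. Hence no true chain with outcome $C$ begins with $X$. Applying this to each tail proves the first assertion, and L4 follows by acyclicity. ∎

For completeness, we isolate what the laws say about the chains that occur in a given policy.

**Definition 3.4.** Let $\Gamma$ be a set of chains closed under tails. It *supports* a chain $\chi$ if it contains the base of $\chi$ and, for every other tail $X\psi$ of $\chi$, it contains $X\psi'$ for some tail $\psi'$ of $\psi$.

A *description* is a pair $(\Sigma,T)$ of sets of chains, with $T\subseteq\Sigma$ and $\Sigma$ closed under tails. A model *realises* it if the members of $\Sigma$ that it satisfies are exactly those in $T$. For each variable $Z$, let $\Gamma_Z$ consist of all tails of those $\varphi\in T$ for which $Z\varphi\in\Sigma\setminus T$. The description is *coherent* if

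- (a) $T$ is closed under tails;
- (b) there is a linear order on $\mathcal V$ in which the causes of each chain in $T$ precede its outcome;
- (c) whenever $\chi$ is a chain and $Z\chi\in T$, the set $\Gamma_Z$ does not support $\chi$. □

Intuitively, $\Gamma_Z$ lists relationships that $Z$ is unable to disturb, and (c) says that $Z$ cannot disturb their consequences either.

**Lemma 3.5.** *Suppose that a truth assignment to all chains satisfies L1–L4, and let $\Lambda$ be the set of chains it makes true. Then $(\Sigma,\Sigma\cap\Lambda)$ is coherent for every $\Sigma$ closed under tails.*

*Proof.* Conditions (a) and (b) follow from L1 and L4. For (c), fix $Z$, and let $N$ consist of those $\varphi\in\Lambda$ that do not contain $Z$ and have $Z\varphi\notin\Lambda$.

The set $N$ is closed under tails. Indeed, if $Y\varphi\in N$, then $\varphi\in\Lambda$ by L1, while $Z\varphi\in\Lambda$ would give $ZY\varphi\in\Lambda$ by L2. Hence $\Gamma_Z\subseteq N$. Moreover, for distinct $X$ and $Y$ and any chain $\varphi$,
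$$X\varphi,\ Y\varphi\in N\quad\text{implies}\quad XY\varphi\in N,\tag{1}$$
since $XY\varphi\in\Lambda$ by L2 and $ZXY\varphi\notin\Lambda$ by L3.

Suppose that $\Gamma_Z$ supports $\chi$. We show by induction that all tails of $\chi$ are in $N$. This is clear for the base. Consider a tail $X\psi$ with $\psi\in N$. By support, we can write $\psi=Y_j\cdots Y_1\psi'$, with $j\ge0$ and $X\psi'\in N$. Each $Y_i\cdots Y_1\psi'$ is in $N$, so $j$ applications of (1) give $X\psi\in N$. Thus $\chi\in N$, and $Z\chi\notin\Lambda$. ∎

The main step is the following converse, which we prove in the next section.

**Proposition 3.6.** *Every coherent description $(\Sigma,T)$ is realised by a model on $\mathcal V$ whose ranges have size at most $(|\Sigma|+1)\,2^{O(n)}$.*

*Proof of Theorem 3.2.* Soundness is Lemma 3.3. Given a policy $\alpha$, let $\Sigma$ be the set of tails of its chains. If $\alpha$ is not a consequence of the laws, some truth assignment satisfies the laws and falsifies $\alpha$. By Lemma 3.5 and Proposition 3.6, some model agrees with this assignment on $\Sigma$, and so falsifies $\alpha$.

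The same three results show that $\alpha$ fails in some model exactly when it is falsified by some $T$ with $(\Sigma,T)$ coherent. We can guess $T$ and check this in polynomial time, so validity is in coNP. For hardness, replace the variables $p_i$ of a propositional formula by the chains $A_iC$. Every subset of these chains is coherent, so the result is valid exactly when the formula is a tautology. ∎

**Example 3.7.** In Soloviev and Halpern's model of delegation, $C$ copies $A$ if $B=D=1$, and is constant otherwise. When $B=D=1$, both $BAC$ and $DAC$ hold. By L2, so does $BDAC$, as intended, but so does $DBAC$: the secretary also delegates to the boss. One-way delegation is nevertheless possible at every length. The assignment that makes exactly the tails of one chain true satisfies L1–L4, so some model satisfies those chains and no others. □

**Remark 3.8.** L3 does not follow from the other laws. With $\varphi=AC$, consider the assignment that makes exactly $\varphi$, $X\varphi$, $Y\varphi$, $XY\varphi$, $YX\varphi$ and $ZXY\varphi$ true. □

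## 4 From descriptions to models

Fix a coherent description $(\Sigma,T)$ and an order as in (b). We first realise the chains with a given base in a tree, where alternatives can be chosen independently. We then draw the tree in a grid, where interventions commute. Finally, we combine the grids for all bases in a single model.

**Definition 4.1.** Fix a base $\beta=AC$ and a set $J\subseteq\mathcal V\setminus\{A,C\}$. A *$J$-chain* is a chain with base $\beta$ whose other causes lie in $J$. A *$J$-tree* declares some variables of $J$ to be *open*, and has for each open $X$ a finite, possibly empty, list of $(J\setminus\{X\})$-trees, called its *$X$-children*.

The base $\beta$ holds in every tree. A $J$-chain $X\varphi$ holds in a $J$-tree if $\varphi$ holds in it, and either $X$ is not open or $\varphi$ fails in some $X$-child. □

Put $s=1+|\Sigma|\,2^n$.

**Lemma 4.2.** *Let $\beta=AC\in T$, and let $J$ consist of the predecessors of $C$ other than $A$. There is a $J$-tree with at most $s$ nodes in which a $J$-chain from $\Sigma$ holds if and only if it is in $T$.*

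*Proof.* We use two auxiliary trees, defined for every $I\subseteq J$.

For an $I$-chain $\psi=X_k\cdots X_1\beta$, with $k\geq0$, we first construct an $I$-tree $\mathrm{Only}(\psi)$ in which exactly the tails $\psi_i=X_i\cdots X_1\beta$ hold. All variables are open, except for $X_1$ if $k\ge1$. For $2\le j\le k$, there is one $X_j$-child, namely the $(I\setminus\{X_j\})$-tree $\mathrm{Only}(\psi_{j-2})$. There are no other children.

To verify this, it suffices to see which extensions $Y\psi_i$ of a true tail hold. If $Y$ is not in $\psi$, then it is open and has no children, so $Y\psi_i$ fails. Otherwise $Y=X_j$ with $j>i$. If $j=1$, then $i=0$ and the extension holds. If $j\ge2$, it holds exactly when $\psi_i$ is not a tail of $\psi_{j-2}$, that is, when $i=j-1$. By induction, the tree has at most $1+\sum_{i\le k-2}2^i\le2^k$ nodes.

Next, for an $I$-chain $X\psi$ other than $\beta$, let $\mathrm{Block}(X,\psi)$ be the $I$-tree in which only $X$ is open, with the single child $\mathrm{Only}(\psi)$. An $I$-chain fails in this tree exactly when it has a tail $X\psi'$ such that $\psi'$ is a tail of $\psi$. The tree has at most $2^n$ nodes.

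We now build the required tree. Declare $Z\in J$ open if $\beta\in\Gamma_Z$. Suppose that $Z$ is open and $Z\chi\in T$ has base $\beta$. By (c), $\chi$ has a tail $X\psi\neq\beta$ such that $X\psi'\notin\Gamma_Z$ for all tails $\psi'$ of $\psi$. Add the $(J\setminus\{Z\})$-tree $\mathrm{Block}(X,\psi)$ as a $Z$-child. The chain $\chi$ fails in this child. Every member of $\Gamma_Z$ with base $\beta$ is a $(J\setminus\{Z\})$-chain, and it holds in the child because $\Gamma_Z$ is closed under tails. Altogether we add at most $|\Sigma|$ children.

We conclude by induction on a $J$-chain in $\Sigma$, the case of $\beta$ being clear. Consider $Z\varphi$. If $\varphi\notin T$, then $Z\varphi$ fails, and it is not in $T$ by (a). So suppose that $\varphi\in T$, and hence that $\varphi$ holds. If $Z\varphi\notin T$, then $\varphi\in\Gamma_Z$, so $Z$ is open and $\varphi$ holds in all $Z$-children; thus $Z\varphi$ fails. If $Z\varphi\in T$, then either $Z$ is not open or we have added a child in which $\varphi$ fails; thus $Z\varphi$ holds. ∎

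Put $K=ns+2$ and $q=2nK$. The *$X$-line* through a point $y\in\mathbb Z_q^J$ consists of the points that agree with $y$ outside coordinate $X$. Given $g:\mathbb Z_q^J\to\{0,1\}$, we define a function $g_\varphi$ for each $J$-chain $\varphi$. Let $g_\beta=g$, and let $g_{X\varphi}(y)=1$ exactly when $g_\varphi(y)=1$ and $g_\varphi$ has a zero on the $X$-line through $y$. Note that $g_\varphi\le g$.

**Lemma 4.3.** *For every $J$-tree with at most $s$ nodes, there is a function $g:\mathbb Z_q^J\to\{0,1\}$ such that*

1. *a $J$-chain $\varphi$ holds in the tree if and only if $g_\varphi(0)=1$;*
2. *if $g(y)=0$, then the sum of the coordinates of $y$ modulo $q$ lies in $\{0,\dots,K-1\}$.*

*Proof.* Label the nodes other than the root with distinct nonzero elements of $\mathbb Z_q$. Each node $v$ is the root of a $J_v$-tree, for some $J_v\subseteq J$. We give it a position $p(v)$ as follows. The root is at $0$. The position of an $X$-child of $v$ is obtained from $p(v)$ by writing the child's label in coordinate $X$.

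Thus $p(v)$ vanishes on $J_v$, and its nonzero entries are the labels on the path to $v$. It follows that $p$ is injective. It also follows that, for $X\in J_v$, the only nodes on the $X$-line through $p(v)$ are $v$ and its $X$-children. Indeed, the path to such a node other than $v$ consists of the path to $v$ and one more node, whose label is in coordinate $X$.

*Mark* the $X$-line through $p(v)$ whenever $X$ is open at $v$. Let $G$ consist of $0$ and all points on marked lines, so that $G$ contains every $p(v)$. Set $g(y)=0$ exactly when $y\notin G$ and the coordinate sum of $y$ lies in $\{0,\dots,K-1\}$. This gives the second property.

Every line has $K$ points with such a sum. An unmarked line meets each of the at most $ns$ marked lines at most once, so it has at most $ns+1<K$ points in $G$. It therefore contains a zero of $g$, and hence of every $g_\varphi$. Consequently,
$$g_{Y\varphi}(y)=g_\varphi(y)\quad\text{if the $Y$-line through $y$ is unmarked.}\tag{2}$$
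Also, if $y_Y=0$ and the $Y$-line through $y$ is marked, then $y$ is the position of a node at which $Y$ is open. This is because that position is the only point of the line with $Y$-coordinate $0$.

We show by induction on $\varphi$ that, for all nodes $v$, a $J_v$-chain $\varphi$ holds at $v$ exactly when $g_\varphi(p(v))=1$. For $\beta$, both statements are true. Consider $X\varphi$. If $X$ is not open at $v$, the $X$-line through $p(v)$ is unmarked, and (2) applies.

If $X$ is open, let $y$ be a point of this line that is not the position of a node. Then $g(y)=1$, and $y$ vanishes on $J_v\setminus\{X\}$, so the lines through $y$ in those directions are unmarked. Repeated use of (2) gives $g_\varphi(y)=1$. Hence the only possible zeros of $g_\varphi$ on the line are at $v$ and its $X$-children. By the induction hypothesis, $g_{X\varphi}(p(v))=1$ exactly when $\varphi$ holds at $v$ and fails at an $X$-child, as required. ∎

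The second property makes the zeros sparse, which keeps the different bases from interfering with each other.

*Proof of Proposition 3.6.* Fix $C$, and let $P$ be its set of predecessors. For each $A\in P$, choose a function $g^A$ on $\mathbb Z_q^{P\setminus\{A\}}$. If $AC\in T$, take the one given by Lemmas 4.2 and 4.3. Otherwise, let $g^A$ vanish at $0$ and nowhere else. In both cases, $g^A$ has the second property of Lemma 4.3.

For $x\in\mathbb Z_q^P$, let $x_{-A}$ be $x$ without its $A$-coordinate. Since $q$ is even, we can define
$$f_C(x)=\begin{cases}0&\text{if $g^A(x_{-A})=0$ for some $A\in P$,}\\ \sum_{V\in P}x_V\bmod 2&\text{otherwise.}\end{cases}$$
We claim that
$$\text{$f_C$ is nonconstant on the $A$-line through $x$}\iff g^A(x_{-A})=1.\tag{3}$$
If $g^A(x_{-A})=0$, then $f_C$ vanishes on the line. Otherwise, each $A'\ne A$ triggers the first case at no more than $K$ points of the line, since the sum of the coordinates other than $A'$ takes each value once along it. So the first case applies at fewer than $nK=q/2$ points, and both parities occur among the remaining ones.

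Give every variable the range $\mathbb Z_q\times\{0,1\}$, whose size $2q$ is within the stated bound. Give every $C$ the equation
$$C=(0,f_C(x)),$$
where $x$ lists the *first* components of the predecessors of $C$. This model is acyclic. First components are constants, so holding variables fixed never changes them. Passing to an $X$-alternative can change the first component of $X$ arbitrarily, and changes no other first component. Moreover, the equation for $C$ is never replaced while a chain with outcome $C$ is evaluated.

Let $\varphi$ be a chain with base $AC$ whose causes precede $C$. By (3) and induction, $\varphi$ holds in any model reached in this way exactly when $g^A_\varphi(x_{-A})=1$. Initially, $x=0$. So if $AC\in T$ and $\varphi\in\Sigma$, then $\varphi$ holds exactly when $\varphi\in T$. If $AC\notin T$, then $\varphi$ fails, and it is not in $T$ by (a). Finally, a chain with a cause that does not precede its outcome fails by Lemma 3.3, and is not in $T$ by (b). ∎

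## 5 How many values are needed

The models just constructed give each participant a great many actions. This cannot be avoided. Let $r(n)$ be the least number such that every satisfiable policy on $n$ variables holds in a model on those variables whose ranges have size at most $r(n)$.

**Theorem 5.1.** $n!\,2^{-O(n)}\le r(n)\le n!\,2^{O(n)}$.

*Proof.* There are at most $e\cdot n!$ chains, so the upper bound follows from Lemmas 3.3 and 3.5 and Proposition 3.6.

For the lower bound, take variables $A,C,X,Z$ and two disjoint sets $I_0,I_1$ of $k=\lfloor(n-4)/2\rfloor$ further variables each. Call a chain $Y_j\cdots Y_1AC$ *alternating* if $Y_i\in I_{i\bmod2}$ for all $i$, and *full* if in addition $j=2k$. There are $(k!)^2$ full chains. Call $YY'\varphi$ *defective* if $Y\varphi$ and $Y'\varphi$ are distinct alternating chains. A defective chain is not alternating. Consider the policy
$$\alpha=\bigwedge_{\chi\text{ full}}(ZX\chi\wedge\neg Z\chi)\ \wedge\bigwedge_{\rho\text{ defective}}(X\rho\wedge\neg ZX\rho).$$

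To see that $\alpha$ is satisfiable, let $\Sigma$ consist of the tails of its chains, and let $T$ omit just the negated ones. Conditions (a) and (b) are clear, and $\Gamma_V$ is empty for $V\neq Z$. The members of $T$ that begin with $Z$ are the $ZX\chi$, and the members of $\Gamma_Z$ that begin with $X$ are the $X\rho$. Since no tail of $\chi$ is defective, $\Gamma_Z$ does not support $X\chi$. So (c) holds too.

Now suppose that $M\vDash\alpha$. For each full $\chi$, choose a $Z$-alternative $M_\chi$ in which $X\chi$ fails. As $M\vDash\chi\wedge\neg Z\chi$, we have $M_\chi\vDash\chi$. Therefore $\chi$ holds in every $X$-alternative of $M_\chi$.

Suppose that $M_\chi=M_{\chi'}$ for distinct full chains. Reading from the base to the first difference, we find distinct tails $Y\varphi$ of $\chi$ and $Y'\varphi$ of $\chi'$. By L1 and L2, the defective chain $\rho=YY'\varphi$ holds in every $X$-alternative of $M_\chi$. So $X\rho$ fails in $M_\chi$, contradicting $M\vDash X\rho\wedge\neg ZX\rho$.

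The $M_\chi$ are thus distinct. Since $M$ has at most $2^n|\mathcal R(Z)|$ $Z$-alternatives,
$$|\mathcal R(Z)|\ge\frac{(k!)^2}{2^n}\ge\frac{(2k)!}{4^k\,2^n}\ge\frac{(n-5)!}{4^n}.\qquad∎$$

**Remark 5.2.** Under the restricted reading, large ranges can be traded for auxiliary variables, provided that no variable occurs in the policy both as a cause and as an outcome. Make each cause $X$ binary with actual value $0$, and add $q-1$ variables that copy it. Let $C=f_C(x)$, where $x_X$ counts the copies of $X$ that equal $1$ and all other coordinates are $0$. Setting $X$ to $1$ while holding some copies fixed produces any desired $x_X$, and the copies are untouched until $X$ is varied. So for these policies, L1–L4 are complete even for binary models, if auxiliary variables are allowed. □

## 6 Beyond chains

In the full language, effects may be Boolean combinations of causal statements, and causes may be sets. As we show in the appendix, satisfiability at depth 1 is decidable. One level of nesting changes this, whichever reading we adopt.

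**Theorem 6.1.** *Let $\mathcal V=\{X,Y,Z,C\}$. Under each of the three readings, satisfiability of formulae about $C$ of depth 2 is undecidable, and the valid ones are not recursively enumerable.*

*Proof.* It is undecidable whether a finite set of square tiles with coloured edges admits a doubly periodic tiling of the plane in which adjacent edges match (Gurevich and Koryakov 1972). Given such a set, consider records with the following fields. Each field has a *scope*, and four of them have an *owner*.

| Field | Value | Scope | Owner |
|---|---|---|---|
| $t$ | tile | $X,Y$ | |
| $h$ | colour | $Y,Z$ | |
| $v$ | colour | $X,Z$ | |
| $b_1$ | bit | $X,Z$ | $Z$ |
| $b_2$ | bit | $X,Z$ | $X$ |
| $b_3$ | bit | $Y,Z$ | $Z$ |
| $b_4$ | bit | $Y,Z$ | $Y$ |
| $m_V$, for $V\in\{X,Y,Z\}$ | bit | $V$ | |

Let $\Delta$ be the set of records that satisfy
$$\begin{aligned}b_1=1&\Rightarrow\mathrm{right}(t)=h,& b_2=1&\Rightarrow\mathrm{left}(t)=h,\\ b_3=1&\Rightarrow\mathrm{top}(t)=v,& b_4=1&\Rightarrow\mathrm{bottom}(t)=v.\end{aligned}$$
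These will be values of $C$. Call $E\subseteq\Delta$ *$V$-good* if

1. each field whose scope omits $V$ is constant on $E$; and
2. if $m_V$ is not constant on $E$, then each bit owned by $V$ equals $1$ somewhere in $E$.

Every singleton is $V$-good.

For $\theta$ of depth 0, the formula $\Diamond_V\theta=\theta\vee(V\rightsquigarrow\neg\theta)$ says that $\theta$ holds in some $V$-alternative. From $\Diamond_V(C\notin\Delta)$ and the formulae $\Diamond_V(C=c)$ for $c\in\Delta$, we can therefore build a formula $\lambda_V$ of depth 1 saying that the values of $C$ in the $V$-alternatives form a $V$-good set. It mentions only $V$ and $C$. Let
$$\mu_X=\lambda_X\wedge\neg(Y\rightsquigarrow\lambda_X)\wedge\neg(Z\rightsquigarrow\lambda_X)\wedge\neg(\{Y,Z\}\rightsquigarrow\lambda_X),$$
and define $\mu_Y$ and $\mu_Z$ symmetrically. If $\lambda_X$ is true and some nonempty subset of $\{Y,Z\}$ satisfies AC2, then a minimal such subset is a cause. So $\mu_X$ says that $\lambda_X$ holds in the model and in all its $Y$-, $Z$- and $\{Y,Z\}$-alternatives. We claim that
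$$\Phi=\bigwedge_{V\in\{X,Y,Z\}}\big(\mu_V\wedge\Diamond_V(m_V=0)\wedge\Diamond_V(m_V=1)\big)$$
is satisfiable exactly when a doubly periodic tiling exists. Here $m_V=i$ abbreviates the disjunction of the corresponding atoms $C=c$.

Suppose that $M\vDash\Phi$, and view $F_C(x,y,z)$ as a three-dimensional array. The values of $C$ in the $X$-alternatives of $M_{Y\gets y,Z\gets z}$ are exactly the entries of the line $F_C(\cdot,y,z)$; holding $C$ fixed, where permitted, only repeats one of them. By symmetry, the entries of every $V$-line form a $V$-good set. Hence each field is a function of the variables in its scope. The field $m_V$ takes both values in the array and depends only on $V$, so it is nonconstant on every $V$-line. Each bit owned by $V$ therefore equals $1$ somewhere on every $V$-line.

For each $x$, we can now choose $z$ with $b_1(x,z)=1$, and then $x^+$ with $b_2(x^+,z)=1$. For all $y$,
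$$\mathrm{right}(t(x,y))=h(y,z)=\mathrm{left}(t(x^+,y)).$$
In the same way, $b_3$, $b_4$ and $v$ give a map $y\mapsto y^+$ such that $\mathrm{top}(t(x,y))=\mathrm{bottom}(t(x,y^+))$ for all $x$. The ranges are finite, so both maps have cycles. Restricting $t$ to the product of two such cycles gives a doubly periodic tiling.

Conversely, take a tiling $\tau$ with period $p\ge2$ in both directions. Give $X$, $Y$ and $Z$ the range $\mathbb Z_p$ and the constant equation $0$. Let $F_C(x,y,z)$ be the record with
$$t=\tau(x,y),\qquad h=\mathrm{left}(\tau(z,y)),\qquad v=\mathrm{bottom}(\tau(x,z)),$$
in which $b_1,b_2,b_3,b_4$ indicate $z=x+1$, $z=x$, $z=y+1$ and $z=y$ respectively, and $m_V$ indicates $V=0$. These records lie in $\Delta$, and every $V$-line is $V$-good. In this model and in each of its alternatives, the values of $C$ over the $V$-alternatives are those of a $V$-line or, if $C$ has been held fixed, a single value. So each $\mu_V$ holds, and the remaining conjuncts of $\Phi$ are immediate.

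Finally, the satisfiable formulae can be enumerated by searching through the finite models. If the valid ones could be enumerated too, satisfiability would be decidable. ∎

## 7 Conclusions

We have determined the logic obtained by reading delegation as nested causation. Once the definition is prevented from collapsing, four laws account for all valid combinations of chains. A designer can therefore tell whether a policy is satisfiable without constructing a model, although every model may need factorially many values. The full nested language has no recursive axiomatisation.

Several questions remain. We do not know whether validity is decidable for chains whose causes are sets of variables. By Theorem 5.1, bounding the ranges while disallowing auxiliary variables introduces further laws, which we have not determined. Finally, L2 and L3 rely on chains with the same outcome being evaluated with the same permitted contingencies. Avoiding the collapse in a way that depends on the whole effect may lead to a different logic.

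## Appendix: Unnested statements

**Proposition A.1.** *Under each of the three readings, satisfiability is decidable for Boolean combinations of formulae of depth at most 1.*

*Proof.* The restricted and unrestricted readings agree at this depth. We may therefore assume the unrestricted or the but-for reading, in which the permitted sets do not depend on the equations.

Suppose that $M\vDash\alpha$. Treat each $A\rightsquigarrow C$ as $A\rightsquigarrow(C=c)$ for the actual value $c$. For each causal subformula, and each nonempty subset of its cause that satisfies AC2, choose a witness. Now shrink the ranges, treating parents before children. For each $V$, keep its actual value, the values named in $\alpha$ or used in a chosen witness, and all values of $F_V$ on the kept values of its parents.

The equations restrict to the new ranges, whose sizes are bounded by a computable function of $\alpha$ and $n$. Interventions that use kept values have the same solutions as before, and the chosen witnesses survive. So the same instances of AC2 hold, and the smaller model satisfies $\alpha$. It thus suffices to search through the models within the bound. ∎
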